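# Partial Identification under Imperfect Compliance: A Nearly Tight Worst-Case Lower Bound on the Number of Cross-World Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-arm experiment, a single cross-world correlation determines the shares of all principal strata. We study how many such parameters are needed with $K$ arms, for a binary treatment and outcome under random assignment and the exclusion restriction. Fix $\delta\in(0,1)$ and let $K$ be large. We construct one observed distribution whose Balke–Pearl interval for the average treatment effect (ATE) has width at least $1-\delta$, with the following property. For every list of at most $c(\delta)2^K/K^{3/2}$ functions of the potential treatments, there is a compatible distribution of strata for which knowing their means leaves that interval exactly unchanged. Knowing the distribution itself would bound the ATE to width $\delta$, whatever the outcome model. Since $2^K-K-1$ means always suffice, the count is optimal up to a factor of order $K^{3/2}$. Exact identification behaves differently. If the distribution of strata point identifies the ATE for every outcome model, then so do the pairwise correlations. If it does so at a given observed distribution, joint laws of $2\lfloor K/2\rfloor$ potential treatments suffice, and for large $K$ no smaller order suffices in general.

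## 1. Introduction

When participants can depart from their assigned treatment, an instrumental variable (IV) design usually only bounds the ATE. Knowledge of compliance behavior can narrow the bounds. For two arms, Tian, Liu, Liu and Wu (2026) express this knowledge through the correlation $\rho$ between the two potential treatments, and they derive the sharp bounds at each $\rho$. This parametrization loses nothing, because $\rho$ and the observed uptake rates determine the four principal strata. They leave multivalued assignments open and note that such designs call for interpretable restrictions on a richer compliance structure.

This article determines how economical such an extension can be. With $K$ arms there are $2^K$ strata, so a few moments cannot recover their shares. The ATE, however, is a single number. One might hope that pairwise correlations, or some other moderate list of moments, would recover most of what the shares say about it. We obtain three results.

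First, this hope is correct in one exact sense. If the shares point identify the ATE for every outcome model, the correlation matrix does too.

Second, and this is the main result, the hope fails once "point identify" is relaxed to "bound to width $\delta$." For any list of at most $c(\delta)2^K/K^{3/2}$ moments, there is a population in which the list has no identifying power at all, although the full shares nearly determine the ATE. The moments may be means of arbitrary functions of the potential treatments, and they may be chosen after the data are seen. In the example, the observed data are compatible with monotonicity, and any two potential treatments agree for nearly everyone.

Third, we consider point identification at a given observed distribution. For large $K$, we find the exact number of potential treatments whose joint laws must be known in the worst case. It is $K$ when $K$ is even and $K-1$ when $K$ is odd.

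Three lines of earlier work are relevant. The first studies the identifying power of compliance restrictions. Balke and Pearl (1997) and Richardson and Robins (2014) obtained the unrestricted sharp bounds, and Bai et al. (2024) showed that generalized monotonicity does not tighten them. Noack (2021), Picchetti (2026) and Tian et al. (2026) vary the defier share or the correlation with two arms. For many judges, Kolesár, Montiel Olea and Roth (2026) bound policy effects using disagreement rates, calibrated from the judicial panels of Sigstad (2026). These papers analyze particular restrictions. Our lower bound covers every sufficiently short list of compliance moments.

The second line concerns the limits of IV identification. Goff (2024) characterizes identification without restrictions on outcomes by a row-space condition; see also Navjeevan, Pinto and Santos (2023). Our first result is an elementary consequence of this type of condition and serves as a benchmark. Boushehrian et al. (2026) show that the number of terms in sharp IV bounds grows exponentially with the outcome support. Their result concerns the length of a formula. Ours concerns missing information, holds for binary outcomes, and is unaffected by computing power. We know of no earlier lower bound of this kind.

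The third line supplies proof ideas. Bogdanov et al. (2016) relate distributions with equal low-order marginals to polynomial approximation. Sherstov (2009, 2019) uses random or pseudorandom integer weights to construct distributions on different level sets that agree up to degree $cn$ on $\{0,1\}^n$. We borrow the idea of random weights, along with the standard argument that a small subspace cannot capture many orthogonal functions (e.g., Barron, 1993). Our weights have a band-limited distribution, which gives exact orthogonality. This lets us treat arbitrary subspaces of dimension of order $2^n/n^{3/2}$ using weights of polynomial size.

Section 2 gives the model, Section 3 the results, and Section 4 two illustrations. Section 5 discusses limitations. Complete proofs follow in the Supplementary Material.

## 2. Setup

Let $Z\in\{1,\dots,K\}$, with $K\ge2$, be the assignment, $T\in\{0,1\}$ the treatment received, and $Y\in\{0,1\}$ the outcome. Write $T(z)$ and $Y(t,z)$ for the potential values, so that $T=T(Z)$ and $Y=Y(T,Z)$. Two assumptions hold throughout.

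**Assumption 1 (Exclusion Restriction).** $Y(t,z)=Y(t)$ for all $t,z$.

**Assumption 2 (Random Assignment).** $Z$ is independent of $(T(1),\dots,T(K),Y(0),Y(1))$, and every arm has positive probability.

The principal stratum is $S=(T(1),\dots,T(K))\in\{0,1\}^K$, and its law $\pi$ is the *compliance law*. An *outcome model* is a pair of functions $g_t(s)=\Pr(Y(t)=1\mid S=s)$, $t=0,1$, which may take any values in $[0,1]$. The observed law $P$ consists of the probabilities $p_{yt\mid z}=\Pr(Y=y,T=t\mid Z=z)$. It is determined by

$$
\lambda_z=\Pr(T=1\mid Z=z)=E_\pi S_z,\qquad p_{11\mid z}=E_\pi[g_1S_z],\qquad p_{10\mid z}=E_\pi[g_0(1-S_z)]. \tag{1}
$$

The ATE is $\tau=E_\pi[g_1-g_0]$. We call $(P,\pi)$ *compatible* if (1) holds for some outcome model.

A *list of $d$ cross-world moments* is a map $F:\{0,1\}^K\to\mathbb R^d$. For an analyst who knows $P$ and $E_\pi F$, the sharp identified set is

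$$
I_F(P,\pi)=\big\{E_{\pi'}[g_1'-g_0']:\ (\pi',g_0',g_1')\text{ generates }P,\ \ E_{\pi'}F=E_\pi F\big\}.
$$

This set is a linear image of a polytope of laws of $(S,Y(0),Y(1))$, so it is a closed interval. We denote its width by $|I_F|$.

When $F$ lists all products of at most $m$ potential treatments, we write $I_m$ and speak of *order $m$*. Then $I_1\supseteq I_2\supseteq\dots\supseteq I_K$. Here $I_1$ is the Balke–Pearl interval for $K$ arms, $I_2$ uses all pairwise correlations, and $I_K$ uses the whole compliance law. For any arms $z,z'$,

$$
E[Y(1)]\in[p_{11\mid z},\ p_{11\mid z}+1-\lambda_z],\qquad E[Y(0)]\in[p_{10\mid z'},\ p_{10\mid z'}+\lambda_{z'}]. \tag{2}
$$

Taking $z=z'$ shows that no width exceeds one.

Any correct restriction stated in terms of $\lambda$ and $E_\pi F$, such as a range for each correlation, gives a set between $I_F$ and $I_1$. Lower bounds on $|I_F|$ therefore apply to such restrictions as well.

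## 3. Partial Identification under Cross-World Moment Restrictions

Table 1 collects the results.

**Table 1: Main Results** (fixed $\delta$, large $K$)

| What the full compliance law gives | Always sufficient | Can be insufficient |
|---|---|---|
| A point, for every outcome model | Order 2 | – |
| Width at most $\delta$, for every outcome model | Order $K-1$, up to a factor $\sqrt3$ | Any $c(\delta)2^K/K^{3/2}$ moments |
| A point, at the given observed law | Order $2\lfloor K/2\rfloor$ | Order $2\lfloor K/2\rfloor-1$ |

### 3.1 The Compliance Law as a Benchmark

Let $\mathbf 1$ be the vector of ones, and define

$$
W(\pi)=\min_{\beta\in\mathbb R^K}E_\pi|1-\beta\cdot S|+\min_{\beta\in\mathbb R^K}E_\pi|1-\beta\cdot(\mathbf 1-S)|.
$$

**Proposition 1.** Suppose Assumptions 1–2 hold and $(P,\pi)$ is compatible.

1. $|I_K(P,\pi)|\le W(\pi)$, with equality if $P$ is generated by $g_0=g_1\equiv1/2$.
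2. If $W(\pi)=0$, then $I_2(P,\pi)$ is a single point.
3. If $K\ge5$, then $|I_{K-1}(P,\pi)|\le\sqrt3\,W(\pi)$.

Thus $W(\pi)$ is the largest width that full knowledge of $\pi$ leaves, over all outcome models. Part 2 says that correlations suffice when it vanishes. We next ask what is needed when it is merely small.

### 3.2 A Lower Bound on the Number of Moments

Let $C_0$ be the absolute constant in Lemma 1 below. For integers $R\ge2C_0$ and $K\ge R+4$, put

$$
\theta=\frac{R}{2(R+C_0+1)}.
$$

Let $P^*$ be the observed law in which $Y$ is a fair coin independent of $(T,Z)$ and

$$
\lambda_1=\theta,\qquad\lambda_2=\dots=\lambda_{K-1}=1/2,\qquad\lambda_K=1-\theta.
$$

Under $P^*$ the instrument is relevant and all cell probabilities are positive. The law is compatible with monotonicity: take $T(z)=1\{U\le\lambda_z\}$ for a uniform $U$, with independent outcomes.

**Theorem 1 (Lower Bound for Arbitrary Moments).** Suppose Assumptions 1–2 hold, and let $R,K,\theta,P^*$ be as above. Let $0<\varepsilon\le1$, and let $F$ be any list of $d$ cross-world moments with

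$$
d+1\le\frac{\varepsilon^5}{2^{R+3}R^6}\cdot\frac{2^K}{K^{3/2}}. \tag{3}
$$

Then there is a compliance law $\pi$, compatible with $P^*$, with the following properties.

(a) The moments have no identifying power at $P^*$:
$$I_F(P^*,\pi)=I_1(P^*,\pi)=[-\theta,\theta].$$

(b) $W(\pi)\le\varepsilon$. Moreover, there is $\beta\in\mathbb Z^K$ with $\|\beta\|_1\le4C_0R^4K^{3/2}/\varepsilon^2$ such that, under $\pi$ and every outcome model,
$$\Big|\tau-\sum_z\beta_z\,E[Y(2T-1)\mid Z=z]\Big|\le\varepsilon.$$

(c) If $P$ is generated by $\pi$ and any outcome model with values in $[\kappa,1-\kappa]$, where $0<\kappa<1/2$, then $|I_F(P,\pi)|\ge4\kappa\theta$.

(d) $\Pr_\pi(T(z)\ne T(z'))\le(C_0+3)/R$ for all $z,z'$.

Because $P^*$ does not depend on $F$, choosing the moments after seeing the data does not help.

Part (b) shows that the lost information is statistically usable. With $L$ subjects per arm, the sample version of the displayed sum has standard deviation at most $\|\beta\|_1/\sqrt L$. For fixed $R$ and $\varepsilon$, an analyst who knows $\pi$ therefore needs only polynomially many subjects. Part (c) shows that the gap persists for all outcome models bounded away from zero and one. Part (d) places the example among populations with strong positive cross-world correlation when $R$ is large.

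**Corollary 1.** For every $\delta\in(0,1)$ there is $c(\delta)>0$ such that the following holds for all sufficiently large $K$. There is one observed law $P^*$ such that every list $F$ of at most $c(\delta)2^K/K^{3/2}$ moments admits a compatible $\pi$ with

$$
I_F(P^*,\pi)=I_1(P^*,\pi),\qquad|I_1(P^*,\pi)|\ge1-\delta,\qquad W(\pi)\le\delta.
$$

In particular, this holds for the list of all moments of order at most $K/2-\sqrt{K\log K}$.

The $2^K-K-1$ products of two or more potential treatments, together with $\lambda$, determine $\pi$. For $K=2$ this is the single parameter of Tian et al. (2026). Corollary 1 shows that a list guaranteeing $|I_F|\le A\,W(\pi)$ for a constant $A$ can be shorter than this exhaustive list by at most a factor $O_A(K^{3/2})$.

**Remark 1 (Exponential gaps).** Fix $\eta\in(0,1)$ and suppose $d\le2^{(1-\eta)K}$. For large $K$, condition (3) holds with $R=\lfloor\eta K/2\rfloor$ and $\varepsilon=2^{-\eta K/20}$. The moments then leave width $1-O(1/(\eta K))$, while $W(\pi)\le2^{-\eta K/20}$.

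The proof rests on the following lemma. It constructs two measures that a given space of test functions cannot distinguish. One lies close to a hyperplane, and the other has unit mass on a parallel hyperplane.

**Lemma 1.** There is an absolute integer constant $C_0\ge1$ with the following property. Let $n,R\ge1$ be integers and $0<\varepsilon\le1$. Let $V$ be a linear space of real functions on $\{0,1\}^n$ with $\dim V\le2^n\varepsilon^5/(R^6n^{3/2})$. Then there are

- a vector $a\in\mathbb Z^n$ with $\|a\|_2\le C_0R^4n/\varepsilon^2$,
- a probability measure $\nu$ supported on $\{x:a\cdot x=1\}$, and
- nonnegative measures $\psi^+\ge\nu$ and $\psi^-$,

such that

$$
\int v\,d\psi^+=\int v\,d\psi^-\quad\text{for all }v\in V,\qquad\int\Big(1+\frac{|a\cdot x+R-1|}{\varepsilon}\Big)d\psi^-\le C_0. \tag{4}
$$

In the population of Theorem 1, most people are treated in exactly one arm or in all arms but one. The remaining small group involves either $\psi^-$ or $\psi^+$. With $\psi^-$, a fixed weighted sum of potential treatments is close to one in mean, which gives part (b). With $\psi^+$, changes in the small group's outcomes can cancel every observable trace of a large change in the majority's outcomes, which gives part (a).

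### 3.3 The Exact Order for Point Identification

A compliance law with $W(\pi)>0$ may still point identify the ATE at particular observed laws. The next theorem finds the order needed to reproduce such a conclusion.

**Theorem 2 (Exact Order).** Suppose Assumptions 1–2 hold, and let $m=2\lfloor K/2\rfloor$.

(a) If $(P,\pi)$ is compatible and $I_K(P,\pi)$ is a single point, then so is $I_m(P,\pi)$.

(b) If $n=\lfloor K/2\rfloor-2\ge1024$, there is a compatible pair for which $I_K(P,\pi)$ is a single point and
$$|I_{m-1}(P,\pi)|\ge1-\frac{17}{\sqrt n}.$$

For even $K$, the moments of order $K-1$ leave just one number unknown, the $K$-way interaction. That number can move the identified set from nearly the largest possible width to a point. For odd $K$ it cannot create point identification, because it moves the shares of always-takers and never-takers in opposite directions.

The example in part (b) uses deterministic outcomes. By Proposition 1(3), a gap of this size at order $K-1$ cannot hold with $W(\pi)$ in place of $|I_K|$.

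## 4. Illustrations

**Example 1 (Four arms).** Let $S$ be uniform on the eight vectors in $\{0,1\}^4$ with an odd number of ones. Set $Y(1)=1-T(4)$ and $Y(0)=T(4)$.

Given $\pi$, the observation $p_{11\mid4}=0$ forces $g_1=0$ wherever $S_4=1$. The observations $p_{11\mid z}=1/4$ for $z\le3$ then force $g_1=1$ on the other four strata. The same reasoning applies to $g_0$, so $I_4=\{0\}$.

The uniform law on even vectors has the same three-way marginals and, with the same outcome rule, generates the same data. It has never-takers and always-takers, each with share $1/8$. Changing their unobserved outcomes gives $I_3\supseteq[-1/8,1/8]$.

**Example 2 (Judicial panels).** Suppose $K$ judges also sit in panels of size $m$, hear cases from the same population, and vote as they would alone. Complete vote records for all panels, without case outcomes, reveal the moments of order $m$. By Corollary 1, for large $K$ there are courts in which panels containing almost half of the bench leave the ATE bounds unchanged. In the same courts, vote records from the full bench would nearly determine the ATE.

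## 5. Conclusion

With two arms, one cross-world moment carries all the information in the compliance law. With $K$ arms, approximating that information to a constant factor takes between order $2^K/K^{3/2}$ and $2^K$ moments in the worst case.

These are worst-case results, with unoptimized constants. Correlations can still be informative in a given population, and restrictions that link outcomes to compliance fall outside our model. The list of moments must also be chosen without knowledge of $\pi$. In Theorem 1, the single moment $E_\pi|1-\beta\cdot S|$ would suffice if $\beta$ were known. A short list with a uniform guarantee therefore requires prior restrictions on the compliance law.

Two questions remain open. One is the exact power of $K$ in Corollary 1. The other is the smallest order that guarantees width $O(W(\pi))$, which lies between $K/2-\sqrt{K\log K}$ and $K-1$ for large $K$.

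## Supplementary Material

Write $|s|$ for the number of ones in $s$, and let $\chi(s)=(-1)^{|s|}$. Let $U_{\rm even}$ and $U_{\rm odd}$ be the uniform laws on the two parity classes. The polynomials of degree at most $K-1$ form the orthogonal complement of $\chi$. Hence two laws agree to order $K-1$ exactly when their difference is a multiple of $\chi$.

### S1. Proof of Proposition 1

Fix $\beta,\beta'$ attaining the two minima in $W(\pi)$. Put $X=1-\beta\cdot S$ and $X'=1-\beta'\cdot(\mathbf 1-S)$. If $(\pi',g_0',g_1')$ generates $P$, then (1) gives

$$
E_{\pi'}g_1'=\sum_z\beta_zp_{11\mid z}+\tfrac12(1-\beta\cdot\lambda)+E_{\pi'}\big[(g_1'-\tfrac12)X\big].
$$

So $E_{\pi'}g_1'$ lies within $E_{\pi'}|X|/2$ of a number determined by $P$. The same holds for $g_0'$ with $X'$. Therefore

$$
|I_m|\le\sup_{\pi'}E_{\pi'}|X|+\sup_{\pi'}E_{\pi'}|X'|, \tag{5}
$$

where $\pi'$ ranges over the laws agreeing with $\pi$ to order $m$.

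*Part 1.* The inequality is (5) with $m=K$. By linear programming duality,

$$
E_\pi|X|=\max\{E_\pi h:\ |h|\le1,\ E_\pi[hS]=0\}.
$$

For a maximizer $h$, both $g_1=(1+h)/2$ and $g_1=(1-h)/2$ reproduce the data generated by $g_1\equiv1/2$. Their means differ by $E_\pi|X|$. Varying $g_0$ separately in the same way gives equality.

*Part 2.* The functions $X^2$ and $X'^2$ have degree two. If their means vanish under $\pi$, they vanish under every $\pi'$ agreeing with $\pi$ to order two. Now apply (5).

*Part 3.* Write $\pi'=\pi+t(U-U')$, where $t\ge0$ and $\{U,U'\}=\{U_{\rm even},U_{\rm odd}\}$. Nonnegativity of $\pi'$ gives $\pi\ge tU'$.

For $K\ge5$, both parity laws make the coordinates four-wise independent fair bits. The affine function $X$ thus has a common second moment $v$ under both, and fourth moment at most $3v^2$. Hölder's inequality gives $E_{U'}|X|\ge\sqrt{v/3}$, which is the fourth moment method (Berger, 1997). Also $E_U|X|\le\sqrt v$. Hence

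$$
E_{\pi'}|X|=\int|X|\,d(\pi-tU')+tE_U|X|\le\sqrt3\,E_\pi|X|.
$$

The same bound holds for $X'$, and (5) finishes the proof. ∎

### S2. Proof of Lemma 1

In this proof only, $\pi$ is the circle constant. The letters $c,C$ denote positive absolute constants that may change from line to line. Norms and inner products of functions on $\{0,1\}^n$ refer to the uniform probability measure. Put

$$
\sigma=R^2/\varepsilon\ \ (\ge R\ge1),\qquad q=\frac1{\sigma\sqrt n},\qquad H=\{x:|x|\ge n/2\}.
$$

The hypothesis then reads $2^{-n}\dim V\le\varepsilon^2q^3$. The set $H$ contains at least half of the cube.

**Step 1: random weights.** Fix real even Schwartz functions $p_0,u_0$ on $\mathbb R$ as follows.

- $p_0$ is a probability density whose Fourier transform $\hat p_0$ is nonnegative and supported in $[-1,1]$. For example, let $\hat p_0$ be the normalized self-convolution of a smooth, even, nonnegative bump on $[-1/2,1/2]$.
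- $\hat u_0$ equals one on $[-1,1]$ and is supported in $[-2,2]$.

For $k\in\mathbb Z$, set $p(k)=p_0(k/\sigma)/\sigma$ and $u(k)=u_0(k/\sigma)/\sigma$. By Poisson summation, their Fourier series on $[-\pi,\pi]$ are $\hat p_0(\sigma\xi)$ and $\hat u_0(\sigma\xi)$. So $p$ is a symmetric probability mass function with variance at most $C\sigma^2$, and $u*p=p$.

Draw $a_1,\dots,a_n$ independently from $p$. For $x\in H$,

$$
\Pr(a\cdot x=k)=\frac1{2\pi}\int_{|\xi|\le1/\sigma}\hat p_0(\sigma\xi)^{|x|}\cos(k\xi)\,d\xi.
$$

This probability is largest at $k=0$. Its value at $k=1$ is at least $\cos(1)$ times that maximum.

Since $\hat p_0$ is a compactly supported characteristic function with positive variance, $\hat p_0(\xi)\le e^{-c\xi^2}$. As $|x|\ge n/2$, the maximum is at most $Cq$. By Chebyshev's inequality, $a\cdot x$ has probability at least $1/2$ on a set of at most $C/q$ integers, so the maximum is at least $cq$. Thus, for all $x\in H$ and $k\in\mathbb Z$,

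$$
\Pr(a\cdot x=k)\le Cq,\qquad\Pr(a\cdot x=1)\ge cq. \tag{6}
$$

**Step 2: a function annihilated by $p$.** On $\mathbb Z$, define

$$
\mu=1_{\{R\}}+1_{\{-R\}}-2\cdot1_{\{0\}},\qquad r=\mu*u,\qquad\phi=\mu-r.
$$

Since $u*p=p$, we have $\phi*p=0$.

The value $r(k)$ is a second difference of $u$ with step $R\le\sigma$. Taylor's theorem and the decay of $u_0''$ give $|r(k)|\le CR^2\sigma^{-3}(1+|k|/\sigma)^{-3}$. Hence

$$
\sum_k|r(k)|\Big(1+\frac{|k|}\varepsilon\Big)\le\frac{CR^2}{\sigma^3}\Big(\sigma+\frac{\sigma^2}\varepsilon\Big)\le C. \tag{7}
$$

In particular, $\sum_k\phi(k)^2\le C$.

**Step 3: a small projection onto $V$.** Put

$$
y(x)=a\cdot x+R-1,\qquad f(x)=1_H(x)\,\phi(y(x)),\qquad w(x)=1+|y(x)|/\varepsilon.
$$

Let $x\ne x'$. After exchanging them if necessary, some index $i$ has $x_i=1$ and $x_i'=0$. Condition on all weights except $a_i$. Then $f(x')$ is fixed, while $f(x)$ has conditional mean zero because $\phi*p=0$ and $p$ is symmetric. So $E[f(x)f(x')]=0$. By (6), also $E[f(x)^2]\le Cq$.

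Let $\Pi$ be the orthogonal projection onto $V$, and let $(v_j)$ be an orthonormal basis of $V$. Then

$$
E\|\Pi f\|^2=\sum_j4^{-n}\sum_xv_j(x)^2E[f(x)^2]\le Cq\,2^{-n}\dim V\le C\varepsilon^2q^4.
$$

Moreover, $E\|w\|^2\le C\{1+(\sigma^2n+R^2)/\varepsilon^2\}\le C/(\varepsilon q)^2$. The Cauchy–Schwarz inequality now gives

$$
E\langle|\Pi f|,w\rangle\le Cq,\qquad E\big[\varepsilon q^2\|w\|\big]\le Cq. \tag{8}
$$

**Step 4: choosing the weights.** With subscripts $\pm$ denoting positive and negative parts, define the nonnegative functions

$$
\begin{aligned}
k^+&=1_H\big(1\{y=R\}+1\{y=-R\}+r(y)_-\big)+(\Pi f)_-,\\
k^-&=1_H\big(2\cdot1\{y=0\}+r(y)_+\big)+(\Pi f)_+.
\end{aligned}
$$

Their difference is $f-\Pi f$, which is orthogonal to $V$. By (6), (7) and (8),

$$
E\big[\langle k^-,w\rangle+2\varepsilon q^2\|w\|\big]\le Cq.
$$

Let $M=2^{-n}\#\{x\in H:a\cdot x=1\}$. By (6), $EM\ge cq$. For a sufficiently large absolute integer $C_0$, some realization of $a$ therefore satisfies

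$$
\langle k^-,w\rangle+2\varepsilon q^2\|w\|<C_0M. \tag{9}
$$

Fix this realization. Necessarily $M>0$.

Set $\psi^\pm(x)=2^{-n}k^\pm(x)/M$, and let $\nu$ be uniform on $\{x\in H:a\cdot x=1\}$. Since $y=R$ on this set, $\psi^+\ge\nu$. Orthogonality and (9) give (4).

Finally, the standard deviation of $y$ over the uniform cube is $\|a\|_2/2$. Using (9) and $M\le1$,

$$
\|a\|_2\le2\|y\|\le2\varepsilon\|w\|\le C_0/q^2=C_0R^4n/\varepsilon^2.\qquad∎
$$

### S3. Proofs of Theorem 1 and Corollary 1

**Construction.** Let $n=K-R-3$. Write a stratum as

$$
s=(s_1,b,e,x,s_K),\qquad b\in\{0,1\},\quad e\in\{0,1\}^R,\quad x\in\{0,1\}^n.
$$

Define the involution

$$
Js=(1-s_K,\ 1-b,\ \mathbf 1-e,\ \mathbf 1-x,\ 1-s_1).
$$

For $j\in\{0,1\}$, let $\iota_j(x)=(0,0,j\mathbf 1,x,1)$. Applied to a measure, $J$ and $\iota_j$ denote pushforwards. Let $\mathsf N$ be uniform on the $R$ strata in which one coordinate of $e$ equals one and all other coordinates of $s$ equal zero.

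Let $V$ be spanned by the constant function and the $d$ components of $F\circ\iota_1+F\circ J\circ\iota_1$. By (3), Lemma 1 applies and gives $a,\nu,\psi^\pm$. Since $1\in V$, the measures $\psi^\pm$ have a common mass $\Lambda\le C_0$. Define

$$
\omega^\pm=\theta\,\mathsf N+\frac\theta R(C_0+1-\Lambda)\,\iota_0\nu+\frac\theta R\,\iota_1\psi^\pm,
$$

$$
\pi=\omega^-+J\omega^-,\qquad\pi'=\omega^++J\omega^+.
$$

Each $\omega^\pm$ has mass $\theta\{1+(C_0+1)/R\}=1/2$. So $\pi$ and $\pi'$ are probability laws, and both are invariant under $J$.

Under either law, arms $2,\dots,K-1$ have uptake $1/2$ by this invariance. Under $\omega^\pm$ we always have $s_1=0$, and $s_K=0$ has mass $\theta$. Thus $\lambda_1=\theta$ and $\lambda_K=1-\theta$. Both laws therefore generate $P^*$ with $g_0=g_1\equiv1/2$. By (4),

$$
E_{\pi'}F-E_\pi F=\frac\theta R\int(F\circ\iota_1+F\circ J\circ\iota_1)\,d(\psi^+-\psi^-)=0.
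$$

**Part (a).** Applying (2) with $z=K$ and $z'=1$ places both potential outcome means in $[(1-\theta)/2,(1+\theta)/2]$. Hence $I_1\subseteq[-\theta,\theta]$.

Consider the signed measure

$$
\zeta=\theta\,\mathsf N+\frac\theta R\,\iota_0\nu-\frac\theta R\,\iota_1\nu.
$$

Its total mass is $\theta$. Also $\int s_z\,d\zeta=0$ for every $z$. For a coordinate of $e$, the first term contributes $\theta/R$, the second zero, and the third $-\theta/R$. For any other coordinate, the first term contributes zero and the other two cancel.

Because $C_0+1-\Lambda\ge1$ and $\psi^+\ge\nu$, we have $|\zeta|\le\pi'$. So $h=d\zeta/d\pi'$, extended by zero, satisfies

$$
|h|\le1,\qquad E_{\pi'}h=\theta,\qquad E_{\pi'}[hS]=0.
$$

The vector $\mathbf 1-Js$ is a fixed permutation of the coordinates of $s$. Invariance of $\pi'$ thus gives $E_{\pi'}[h\circ J]=\theta$ and $E_{\pi'}[(h\circ J)(\mathbf 1-S)]=0$. By (1), the two outcome models

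$$
g_1=\frac{1\pm h}2,\qquad g_0=\frac{1\mp h\circ J}2 \tag{10}
$$

generate $P^*$ under $\pi'$, and their ATEs are $\pm\theta$. Therefore $[-\theta,\theta]\subseteq I_F\subseteq I_1$.

**Part (b).** Define $\beta$ by assigning weight $0$ to $s_1$ and $s_K$, weight $1$ to each coordinate of $e$, weight $a_i$ to $x_i$, and weight $2-R-\sum_ia_i$ to $b$. Then $\sum_z\beta_z=2$, and

$$
\|\beta\|_1\le2R+2\sqrt n\,\|a\|_2\le4C_0R^4K^{3/2}/\varepsilon^2.
$$

Let $\ell(s)=\beta\cdot s-1$. Then $\ell(Js)=-\ell(s)$ and $1-\beta\cdot(\mathbf 1-s)=\ell(s)$. The function $\ell$ vanishes on the supports of $\mathsf N$ and $\iota_0\nu$, and $\ell(\iota_1x)=a\cdot x+R-1$. By (4) and $R\ge2C_0$,

$$
E_\pi|\ell|\le\frac{2\theta}R\,C_0\varepsilon\le\frac\varepsilon2.
$$

Hence $W(\pi)\le2E_\pi|\ell|\le\varepsilon$. Finally,

$$
\tau-\sum_z\beta_zE[Y(2T-1)\mid Z=z]=-E_\pi[(g_1+g_0)\ell],
$$

and the right side is at most $\varepsilon$ in absolute value.

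**Part (c).** Write $g_t=2\kappa\cdot\frac12+(1-2\kappa)\tilde g_t$, where $\tilde g_t$ takes values in $[0,1]$. This represents the model as a mixture of two models with compliance law $\pi$. The first has weight $2\kappa$ and generates $P^*$ with ATE zero. Replace it by $\pi'$ with either model in (10). The observed law and the mean of $F$ are unchanged, while the ATE moves by $\pm2\kappa\theta$.

**Part (d).** Under $\mathsf N$ or $J\mathsf N$, two given arms disagree with probability at most $2/R$. The remaining mass is $1-2\theta\le(C_0+1)/R$. ∎

**Proof of Corollary 1.** Take $R=\lceil(2C_0+1)/\delta\rceil$, $\varepsilon=\delta$ and $c(\delta)=\delta^5/(2^{R+4}R^6)$. Then $2\theta\ge1-\delta$, and (3) holds for large $K$. By Hoeffding's inequality, there are at most $2^K/K^2$ subsets of arms of size at most $K/2-\sqrt{K\log K}$. For large $K$ this is below $c(\delta)2^K/K^{3/2}$. ∎

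### S4. Proof of Theorem 2

**Part (a).** Only odd $K$ needs proof. If $I_K$ is a point, then $\pi(\mathbf 0)=\pi(\mathbf 1)=0$. Otherwise, changing $g_1(\mathbf 0)$ or $g_0(\mathbf 1)$ would change $\tau$ without changing $P$.

A law agreeing with $\pi$ to order $K-1$ has the form $\pi+t\chi$. It gives mass $t$ to $\mathbf 0$ and mass $-t$ to $\mathbf 1$. Thus $t=0$, and $I_{K-1}=I_K$.

**Part (b), even $K=2n+4$.** Split the arms into $n$ left arms, $n$ right arms, and four extra arms with coordinates $u_1,u_2,u_3,v$. Let $D(s)$ be the number of ones on the left minus the number on the right, and put

$$
B(s)=4D(s)+u_1+u_2+u_3-3v.
$$

Under the law $\mathsf N$, one uniformly chosen left coordinate and one uniformly chosen right coordinate equal one, and all others equal zero. Let $\mathsf A$ be the image of $\mathsf N$ under $s\mapsto\mathbf 1-s$. The function $B$ vanishes on both supports.

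Put $\delta=16/\sqrt n\le1/2$, $\alpha=1/2$ and $\alpha'=1/2-\delta$. Define

$$
\pi=\alpha\mathsf N+\alpha'\mathsf A+\delta U_{\rm odd},\qquad\pi'=\alpha\mathsf N+\alpha'\mathsf A+\delta U_{\rm even}.
$$

These laws agree to order $K-1$. Let $P$ be generated by $\pi$ with $g_1=1\{B>0\}$ and $g_0(s)=g_1(\mathbf 1-s)$.

Because $K$ is even, complementation preserves both parity laws. The problem for $Y(0)$ is therefore the problem for $Y(1)$ with $\alpha$ and $\alpha'$ exchanged. We treat $Y(1)$, using only that these weights lie in $[0,1/2]$.

*Identification under $\pi$.* The argument follows Chow (1961). Suppose $\tilde g$ takes values in $[0,1]$ and $E_\pi[\tilde gS]=E_\pi[g_1S]$. Since $B$ is linear,

$$
E_\pi[\tilde gB]=E_\pi[g_1B]=E_\pi[B_+].
$$

So $\tilde g=g_1$ at every support point with $B\ne0$. Where $B=0$, we have $\tilde g\ge0=g_1$. Now $E_\pi[(\tilde g-g_1)|S|]=0$, and $|S|>0$ on the support of $\pi$. Hence $\tilde g=g_1$ throughout the support. The same holds for $g_0$, so $I_K$ is a point.

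*Freedom under $\pi'$.* Choosing a regression for $Y(1)$ is equivalent to choosing a measure $\gamma$ with $0\le\gamma\le\pi'$. It fits the data when $\int s_z\,d\gamma=p_{11\mid z}$ for all $z$, and its mass is then $E[Y(1)]$.

Define $G=1$ if $D>0$, $G=0$ if $D<0$, and $G=1-v$ if $D=0$. On odd strata, $G=1\{B>0\}$. Indeed, if $D\ne0$, then $B$ has the sign of $D$. If $D=0$, the extra coordinates have an odd sum, so $B>0$ exactly when $v=0$. Consequently $p_{11\mid z}=\delta E_{U_{\rm odd}}[GS_z]$.

For fixed left and right coordinates, $G(s)s_z$ has degree at most two in the four extra coordinates. It is therefore orthogonal to $\chi$. So $\gamma_0=\delta G\,U_{\rm even}$ fits the data.

Let $\mathcal E$ be the set of strata with $D=0$ and all four extra coordinates zero, and let $U_{\mathcal E}$ be uniform on it. These strata are even and have $G=1$. There are $\binom{2n}n\ge4^n/(2\sqrt n)$ of them, so

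$$
\gamma_0(\mathcal E)=\delta\binom{2n}n2^{-(2n+3)}\ge\frac\delta{16\sqrt n}=\frac1n\ge\frac{2\alpha}n.
$$

Since $\gamma_0$ is uniform on $\mathcal E$, the measure

$$
\gamma_1=\gamma_0-\frac{2\alpha}nU_{\mathcal E}+\alpha\mathsf N
$$

satisfies $0\le\gamma_1\le\pi'$.

Each left or right coordinate has mean $1/2$ under $U_{\mathcal E}$ and mean $1/n$ under $\mathsf N$. The extra coordinates vanish under both. Thus $\gamma_1$ also fits the data, and its mass exceeds that of $\gamma_0$ by $\alpha(1-2/n)$.

Under the same law $\pi'$, the mean of $Y(0)$ can be moved separately by $\alpha'(1-2/n)$. Therefore

$$
|I_{K-1}|\ge(1-\delta)(1-2/n)\ge1-17/\sqrt n.
$$

**Part (b), odd $K$.** Use the preceding example on $K-1$ arms, and set $T(K)=T(1)$ under both $\pi$ and $\pi'$. The new arm only repeats existing constraints in (1). Any $K-2$ arms involve at most $K-2$ distinct original arms, so the two laws agree to order $K-2=m-1$. Both conclusions carry over. ∎
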